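\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TD}{\mathbb{T}_{\Delta}}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\twt}{\widetilde{\mathrm{wt}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Bias and the Number of Terminals of the Random Bipartite Gadget\\ for Antiferromagnetic 2-Spin Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hardness results of Sly (2010) and of Galanis, \v{S}tefankovi\v{c} and Vigoda (2016) for antiferromagnetic 2-spin models use a random regular bipartite graph as a gadget. They need two properties: the two phases have comparable probabilities, and, given the phase, the spins of certain terminals are independent up to a small multiplicative error. We determine how well the random $\Delta$-regular bipartite graph on $n+n$ vertices does in both respects, for fixed $\Delta\geq3$ and fixed parameters in the non-uniqueness region of the infinite tree. Both answers are governed by one exponent $\kappa>1$, which is computed from the tree recursions. For the hard-core model with $\Delta=3$, it is $\kappa=\log_4\lambda$.

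We prove that the difference between the probabilities of the two phases is typically of order $(\log^2n/n)^{\kappa}$, unless the model is equivalent to the Ising model without external field, where it is zero. In the pairing model, the rescaled difference approaches an explicit oscillating family of semistable laws of index $1/\kappa$. We also prove that, when terminals are created by deleting a matching, the largest number of nearly independent terminals is $n^{\kappa/(\kappa+1)+o(1)}$ with high probability. Our proofs rest on showing that a truncated loop series gives the weight of each phase with exponentially small error.
\end{abstract}

\section{Introduction}

The complexity of approximating the partition function of an antiferromagnetic 2-spin model changes at the uniqueness threshold of the infinite $\Delta$-regular tree $\TD$ \cite{Sly10,SlySun,GSV16}. On the hard side, the proofs use a random bipartite graph as a device that tosses a coin and then displays noisy independent copies of the outcome at its terminals. In this paper we ask how fair the coin is, and how many copies the device can display.

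We use the notation of \cite{GSV16}. A configuration $\sigma\in\{-1,+1\}^V$ on a graph $G=(V,E)$ has weight
\[w_G(\sigma)=\lambda^{n_-(\sigma)}B_1^{m^-(\sigma)}B_2^{m^+(\sigma)},\]
where $n_\pm$ counts the vertices with spin $\pm1$ and $m^\pm$ counts the edges with spin $\pm1$ at both ends. The Gibbs distribution $\mu_G$ is proportional to $w_G$. The hard-core model is the case $B_1=0$, $B_2=1$, and the Ising model is the case $B_1=B_2$. We write $d=\Delta-1$. The parameters are fixed throughout, and all constants may depend on them.

\begin{condition}\label{cond}
We have $\Delta\geq3$, $B_1\geq0$, $B_2,\lambda>0$ and $B_1B_2<1$, and the parameters lie in the non-uniqueness region of $\TD$. That is, there are (necessarily unique) $Q^+>Q^->0$ with
\begin{equation}\label{eq:tree}
Q^\pm=\lambda\left(\frac{B_1Q^\mp+1}{Q^\mp+B_2}\right)^{d}.
\end{equation}
\end{condition}

In the two extremal semi-translation invariant measures, the root has spin $-1$ with probability $q^\pm$ on the $d$-ary tree and $p^\pm$ on $\TD$, where
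\[q^\pm=\frac{Q^\pm}{1+Q^\pm},\qquad p^\pm=\frac{Q^\pm(1+B_1Q^\mp)}{B_2+Q^++Q^-+B_1Q^+Q^-}.\]
Note that $0<p^-<p^+<1$. Define
\begin{equation}\label{eq:kappa}
\omega=\frac{(1-B_1B_2)^2Q^+Q^-}{(B_2+Q^+)(B_2+Q^-)(1+B_1Q^+)(1+B_1Q^-)},\qquad
\kappa=\frac{\ln(1/\omega)}{2\ln d}.
\end{equation}
By \cite[Lemma 8]{GSV16} we have $d^2\omega<1$, so that $\kappa>1$.

Let $\G(n,\Delta)$ be the pairing model: the sides $V_1,V_2$ have $n$ vertices each, every vertex has $\Delta$ half-edges, and the half-edges of $V_1$ are matched uniformly at random to those of $V_2$. The \emph{phase} $Y(\sigma)$ is $+$ if $V_1$ has more vertices with spin $-1$ than $V_2$, and is $-$ if it has fewer. In case of a tie, $Y(\sigma)$ is the sign of the spin at a fixed vertex. Let
\[\bias(G)=\mu_G(Y=+)-\mu_G(Y=-).\]
The distribution $\G(n,\Delta)$ is symmetric in the two sides, but a typical graph is not. Our first result determines the resulting bias.

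For $\tau>0$, let $\xi_j=\tau d^{2j}$ for $j\in\mathbb Z$, let $N_j,N_j'$ be independent Poisson variables with mean $\xi_j$, and put
\[S(\tau)=\sum_{j\in\mathbb Z}\xi_j^{-\kappa}(N_j-N_j').\]
The series converges almost surely because $\kappa>1$. The sum of $d^2$ independent copies of $S(\tau)$ is distributed as $d^{2\kappa}S(\tau)$, so $S(\tau)$ is semistable with index $1/\kappa$. Finally, let
\[\tau_n=\frac{5(\Delta-2)^2}{192\,\Delta(\Delta-1)}\cdot\frac{(\log_dn)^2}{n},\qquad
\Lambda=\frac12\left(\frac1{p^+(1-p^+)}-\frac1{p^-(1-p^-)}\right).\]

\begin{theorem}\label{thm:bias}
Assume Condition~\ref{cond} and let $G\sim\G(n,\Delta)$. If $\lambda^2B_1^\Delta=B_2^\Delta$, then $\bias(G)=0$. Otherwise $\Lambda\neq0$ and
\[\lim_{n\to\infty}\ \sup_{z\in\mathbb R}\ \left|\Pr\left(\frac{\bias(G)}{\Lambda\,\tau_n^{\kappa}}\leq z\right)-\Pr\big(S(\tau_n)\leq z\big)\right|=0.\]
In this case, both $|\bias(G)|\,(n/\ln^2n)^\kappa$ and its reciprocal are bounded in probability.
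\end{theorem}

The exceptional case consists of the models that are equivalent, on regular graphs, to the Ising model without external field. The law of $S(\tau)$ is periodic in $\ln\tau$, so the law of the rescaled bias keeps oscillating as $n$ grows.

We next create terminals. Let $D$ be a matching in $G$ and let $R$ be the set of its endpoints. In $G-D$ the vertices of $R$ have degree $\Delta-1$, so a reduction can attach new edges to them. For $i\in\{+,-\}$, let $P^i_R$ be the product distribution on $\{-1,+1\}^R$ which assigns $-1$ with probability $q^i$ on $R\cap V_1$ and $q^{-i}$ on $R\cap V_2$. The independence property used in \cite{Sly10,GSV16} asks that the following quantity be small:
\[\err(G,D)=\max_{i\in\{+,-\}}\ \max_{\eta\in\{-1,+1\}^R}\left|\ln\frac{\mu_{G-D}(\sigma_R=\eta\mid Y=i)}{P^i_R(\eta)}\right|.\]

\begin{theorem}\label{thm:terminals}
Assume Condition~\ref{cond}, let $a^*=\kappa/(\kappa+1)$, and fix $a\in(0,1)$ with $a\neq a^*$. There is $c>0$ such that the following holds asymptotically almost surely (a.a.s.) for $G\sim\G(n,\Delta)$.
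\begin{enumerate}
\item If $a<a^*$, then some matching $D$ with $\lceil n^a\rceil$ edges has $\err(G,D)\leq n^{-c}$ and $|\bias(G-D)|\leq n^{-c}$.
\item If $a>a^*$, then every matching $D$ with at least $n^a$ edges has $\err(G,D)\geq n^{c}$.
\end{enumerate}
\end{theorem}

Note that $a^*>1/2$ in the whole non-uniqueness region. For the hard-core model with $\Delta=3$ and $\lambda>4$, equation \eqref{eq:tree} gives $Q^+Q^-=1$ and $(1+Q^+)(1+Q^-)=\lambda$. Hence $\omega=1/\lambda$ and $\kappa=\log_4\lambda$. At $\lambda=16$, for example, the bias has order $(\ln n)^4/n^2$ and the graph supports $n^{2/3+o(1)}$ terminals.

A graph from $\G(n,\Delta)$ is simple with probability bounded away from zero, and is then uniform. Thus Theorem~\ref{thm:terminals} and the order of magnitude in Theorem~\ref{thm:bias} also hold for uniformly random simple $\Delta$-regular bipartite graphs.

\subsection{Earlier Results on the Gadget}

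Random bipartite graphs were first used as gadgets by Dyer, Frieze and Jerrum \cite{DFJ}. Their second moment analysis is due to Mossel, Weitz and Wormald \cite{MWW}. Sly \cite[Theorem 2.1]{Sly10} attached trees to such a graph and obtained a gadget with order $n^\theta$ nearly independent terminals, for a small constant $\theta<1/8$, in which each phase has probability at least $1/n$. Galanis, \v{S}tefankovi\v{c} and Vigoda extended this to antiferromagnetic 2-spin models, see \cite[Lemma 19]{GSV16} together with \cite{GSV15}. Cai et al.\ \cite{CGG} added a further construction that balances the phases, as needed for \#BIS-hardness.

For a constant number of terminals, the gadgets of Sly and Sun \cite{SlySun} and of \cite{GSV15} have bias and error below any given constant. Creating terminals by deleting edges follows \cite{SlySun}. We are not aware of earlier work that determines the order of the bias or the optimal number of terminals.

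The second part of Theorem~\ref{thm:terminals} concerns pointwise independence in the gadgets $G-D$. It does not restrict reductions that analyze the coupled gadgets as a whole, such as the recent near-critical reductions in \cite{GSV26,JLY}.

\subsection{Related Techniques}

The loop series is due to Chertkov and Chernyak \cite{CC}, and we use it in the form given in \cite{SWW,WF}. Macris and Vuffray \cite{MV} treated it as a polymer expansion in their study of random codes. For non-bipartite random regular graphs, Bencs et al.\ \cite{BHLLR} and Chen, Wang and Zhang \cite{CWZ} recently obtained high-accuracy approximations of antiferromagnetic partition functions through zero-freeness. For the hard-core model on random regular bipartite graphs, Galanis and \v{S}tefankovi\v{c} \cite{GS26} showed that two samples from one phase have small disagreement components, and deduced fast sampling throughout the non-uniqueness region. We do not use these recent results. Our model-specific inputs are the inequality $d^2\omega<1$ and the location of the maxima of the first moment, both from \cite{GSV16}.

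\section{Proof Outline}\label{sec:outline}

Put $\rho=\sqrt\omega=d^{-\kappa}$. We first explain the two exponents informally. Within a phase, a subgraph with $k$ edges contributes about $\rho^k$ to the normalized partition function, provided that all its leaves are terminals. Cycles contribute equally to the two phases. The first subgraphs that tell the phases apart have two independent cycles. About $k^2d^k/n$ of these have $k$ edges, so the smallest has $d^k\approx n/\ln^2n$ and contributes about $(\ln^2n/n)^\kappa$. As for the terminals, $m$ of them can be kept at mutual distance about $\log_d(n/m)$, and no further apart. The paths between them then contribute about $m(m/n)^\kappa$, which is small precisely when $m\ll n^{a^*}$.

We now state the lemmas that make this rigorous. We write $X=O_P(f)$ if $X/f$ is bounded in probability. For $i\in\{+,-\}$, let $\pi^i$ be the product distribution on $\{-1,+1\}^V$ in which $\sigma_v=-1$ with probability $p_v$, where $p_v=p^i$ on $V_1$ and $p_v=p^{-i}$ on $V_2$. Let
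\[\chi_v^i(\sigma_v)=\pm\frac{\one\{\sigma_v=-1\}-p_v}{\sqrt{p_v(1-p_v)}},\qquad
L^i_H(\sigma)=\prod_{uv\in E(H)}\big(1+\rho\,\chi^i_u(\sigma_u)\chi^i_v(\sigma_v)\big),\]
where the sign is $+$ on $V_1$ and $-$ on $V_2$. For $R\subseteq V$ and $\eta\in\{-1,+1\}^R$, define
\[\Xi^i_H(\eta)=\E_{\pi^i}\big[\one\{Y=i\}\,L^i_H\ \big|\ \sigma_R=\eta\big].\]
When $R=\emptyset$ we write $\Xi^i_H$.

\begin{lemma}\label{lem:repar}
The function $L^i_H$ is non-negative. There are numbers $\Nm_m>0$, depending only on $n$, $m$ and the parameters, such that the total weight in $H$ of the configurations with $Y=i$ and $\sigma_R=\eta$ equals
\begin{enumerate}
\item $\Nm_0\,\pi^i(\sigma_R=\eta)\,\Xi^i_H(\eta)$, when $H=G$ and $R$ is arbitrary;
\item $\Nm_m\,P^i_R(\eta)\,\Xi^i_H(\eta)$, when $H=G-D$ for a matching $D$ with $m$ edges and endpoint set $R$.
\end{enumerate}
\end{lemma}

If we drop the indicator and multiply out $L^i_H$, an edge set $F$ contributes
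\[\wt^i_\eta(F)=\rho^{|F|}\prod_{v\in R}\chi^i_v(\eta_v)^{\deg_Fv}\prod_{v\notin R}\E_{\pi^i}\big[(\chi^i_v)^{\deg_Fv}\big].\]
The sum over all $F$ is the loop series, and it accounts for both phases. Our main lemma shows that the small edge sets account for the phase $i$ alone.

\begin{lemma}\label{lem:trunc}
For every sufficiently small $\eps>0$ there is $c>0$ such that, with $K=\lfloor\eps n\rfloor$, the following holds a.a.s. For all $R\subseteq V$ with $|R|\leq n/\ln^2n$, all matchings $D$ of $G$ with endpoints in $R$, and all $\eta$ and $i$,
\[\Big|\,\Xi^i_{G-D}(\eta)-\sum_{F\subseteq E\setminus D,\ |F|\leq K}\wt^i_\eta(F)\Big|\leq e^{-cn}.\]
\end{lemma}

To bound the terms, fix $0<\zeta<(\kappa-1)/3$, which we may take as small as we wish. Let $\bar\chi\geq1$ be the largest absolute value of the functions $\chi^i_v$, and put
\[t=d^{-\kappa+\zeta/2},\qquad b=d^{1-\kappa+\zeta},\qquad A=t^{-2}\bar\chi^{4\Delta}.\]
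Thus $\rho<t$ and $dt<b<1$. The constant $\eps$ is always chosen after $\zeta$.

The \emph{excess} of a graph is its number of edges minus its number of vertices. A \emph{marked subgraph} of $G$ is a nonempty edge set $F$, together with a set of marked vertices of $F$ that includes all its leaves. If it has $k$ edges, excess $s$ and $\ell$ marks, then its \emph{cost} is $t^kA^{s+\ell}$. Since $\sum_{v\in V(F)}(\deg_Fv-2)=2s$, we have
\begin{equation}\label{eq:branch}
0\leq\#\{v:\deg_Fv\geq3\}\leq2s+\ell.
\end{equation}

\begin{lemma}\label{lem:cost}
There is $C$ such that the following holds for all sufficiently small $\eps$. For $k\leq2K$, $\ell\geq0$ and $s\in\{-1,0,1\}$, the connected marked subgraphs with $k$ edges, $\ell$ marks and excess at least $s$ have expected total cost at most $C^{\ell+1}b^k(k/n)^s$.
\end{lemma}

The function $\wt^i_\eta$ is multiplicative over connected components. It vanishes if $F$ has a leaf outside $R$, and it equals $\rho^{|F|}$ if $F$ is a cycle avoiding $R$. A \emph{defect} is a nonempty connected set $\gamma\subseteq E\setminus D$ of at most $K$ edges, with all its leaves in $R$, which is not a cycle avoiding $R$. Put
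\[\twt(\gamma)=(t/\rho)^{|\gamma|}\max_{i,\eta}|\wt^i_\eta(\gamma)|.\]
By \eqref{eq:branch}, $\twt(\gamma)$ is at most the cost of $\gamma$ with the vertices of $R\cap V(\gamma)$ marked.

Cycles are not negligible, but their weights are positive. For $U\subseteq V$, let $\Cy(U)=\sum_F\rho^{|F|}$, where $F$ ranges over the (possibly empty) unions of vertex-disjoint cycles of $G$ that avoid $U$ and have at most $K$ edges each. Then $\Cy(U)$ is decreasing in $U$, and
\begin{equation}\label{eq:cycles}
\Cy(U)\geq1,\qquad \frac{\Cy(U)}{\Cy(\emptyset)}\geq1-\sum_{\substack{\text{cycles $O$ meeting $U$}\\ |O|\leq K}}\rho^{|O|},\qquad \Cy(\emptyset)=O_P(1).
\end{equation}
The last bound follows from Lemma~\ref{lem:cost} with $s=\ell=0$.

\begin{lemma}\label{lem:defect}
There is $c>0$ such that the following holds a.a.s., uniformly over all $R,D,\eta,i$ as in Lemma~\ref{lem:trunc} for which the defects satisfy $\sum_\gamma\twt(\gamma)\leq\sqrt n$:
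\[\Xi^i_{G-D}(\eta)=\sum_\Gamma\Cy\big(R\cup V(\Gamma)\big)\prod_{\gamma\in\Gamma}\wt^i_\eta(\gamma)+O(e^{-cn}).\]
Here $\Gamma$ ranges over the families of vertex-disjoint defects, including the empty family.
\end{lemma}

Section~\ref{sec:tree} proves Lemmas~\ref{lem:repar} and~\ref{lem:defect}, and Section~\ref{sec:moments} proves Lemma~\ref{lem:trunc}. Theorems~\ref{thm:bias} and~\ref{thm:terminals} are proved in Sections~\ref{sec:bias} and~\ref{sec:terminals}. Section~\ref{sec:remaining} contains the counting arguments, including the proof of Lemma~\ref{lem:cost}.

\section{The Tree Measures and the Loop Series}\label{sec:tree}

Let $M=\left(\begin{smallmatrix}B_1&1\\1&B_2\end{smallmatrix}\right)$, indexed by the spins $-1,+1$ in this order. Let $q_1=(q^+,1-q^+)$ and $q_2=(q^-,1-q^-)$. The distribution of the spins on an edge of $\TD$ in the phase $+$ is
\begin{equation}\label{eq:x}
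x(\sa,\sbb)=\frac{q_1(\sa)M(\sa,\sbb)q_2(\sbb)}{z_0},\qquad\text{that is,}\qquad
x\propto\begin{pmatrix}B_1Q^+Q^-&Q^+\\Q^-&B_2\end{pmatrix},
\end{equation}
where $z_0$ is a normalizing constant. Its marginals are $\pi_1=(p^+,1-p^+)$ and $\pi_2=(p^-,1-p^-)$. In the phase $-$, the edge distribution is the transpose $x^T$. We write $\chi_1,\chi_2$ for the function $\chi_v^+$ on $V_1,V_2$ respectively.

\begin{proof}[Proof of Lemma~\ref{lem:repar}]
The functions $1,\chi_j$ form an orthonormal basis of $L^2(\pi_j)$. By \eqref{eq:kappa} and \eqref{eq:x},
\[\E_x[\chi_1\chi_2]=\frac{-\det x}{\sqrt{p^+(1-p^+)p^-(1-p^-)}}=\rho.\]
Therefore
\begin{equation}\label{eq:edge}
\frac{x(\sa,\sbb)}{\pi_1(\sa)\pi_2(\sbb)}=1+\rho\,\chi_1(\sa)\chi_2(\sbb),
\end{equation}
and in particular $L^+_H\geq0$. Put $\varphi_1=Mq_2$ and $\varphi_2=Mq_1$. Then $\pi_j=q_j\varphi_j/z_0$, and \eqref{eq:edge} becomes
\[M(\sa,\sbb)=z_0^{-1}\varphi_1(\sa)\varphi_2(\sbb)\big(1+\rho\,\chi_1(\sa)\chi_2(\sbb)\big).\]
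Substitute this for every edge in $w_H(\sigma)$. The recursions \eqref{eq:tree} say that $\lambda^{\one\{\sa=-1\}}\varphi_j(\sa)^d=z_jq_j(\sa)$ for some constants $z_1,z_2$. So a vertex of $V_j$ collects the factor $z_jq_j$ if it has degree $d$, and the factor $z_0z_j\pi_j$ if it has degree $\Delta$. This proves both items for $i=+$, with $\Nm_m=z_0^{(2-\Delta)n-m}(z_1z_2)^n$. Passing to the phase $-$ exchanges $z_1$ and $z_2$ and leaves $\Nm_m$ unchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:defect}]
The sum over $\Gamma$ equals the sum of $\wt^i_\eta(F)$ over those $F\subseteq E\setminus D$ whose components have at most $K$ edges each. It differs from the sum in Lemma~\ref{lem:trunc} only by terms with $|F|>K$. Their total absolute value is at most
\[(\rho/t)^K\exp\Big(\sum_{\text{defects }\gamma}\twt(\gamma)+\sum_{\text{cycles }O,\ |O|\leq K}t^{|O|}\Big).\]
The first sum is at most $\sqrt n$, and the second is $O_P(1)$ by Lemma~\ref{lem:cost}.
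\end{proof}

\section{Moment Analysis}\label{sec:moments}

In this section we prove Lemma~\ref{lem:trunc}. The rule for ties plays no role, so by symmetry we take $i=+$ and drop the superscript. Fix a set $D$ of at most $n/\ln^2n$ disjoint pairs of half-edges, and condition on $D\subseteq E$. Then $H=G-D$ is a uniform pairing of the remaining $N=\Delta n-o(n)$ half-edges on each side. All error terms below are uniform in $D$.

\subsection{The Logarithms of the Moments}

Let $r\in\{1,2\}$. The \emph{type} of an $r$-tuple of configurations is the pair of its empirical distributions on $V_1$ and on $V_2$, each a distribution on $\{-1,+1\}^r$. For a distribution $y$ on $\{-1,+1\}^r\times\{-1,+1\}^r$ with marginals $y_1,y_2$, let
\[\Psi_r(y)=d\,\KL(y_1\|\pi_1^{\otimes r})+d\,\KL(y_2\|\pi_2^{\otimes r})-\Delta\,\KL(y\|x^{\otimes r}),\]
where $\KL$ denotes relative entropy. Let $\mathcal A$ be a fixed closed set of types, and suppose that $\Psi_r(y)\leq\psi$ whenever $(y_1,y_2)\in\mathcal A$. Then, for independent $\sigma^1,\dots,\sigma^r\sim\pi$,
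\begin{equation}\label{eq:moment}
\E_H\E_{\sigma^1,\dots,\sigma^r}\Big[\one\{\text{type}\in\mathcal A\}\prod_{j=1}^rL_H(\sigma^j)\Big]\leq e^{\psi n+o(n)}.
\end{equation}
This is the usual calculation with Stirling's formula. Up to factors $e^{o(n)}$, the type $(y_1,y_2)$ has probability $\exp(-n\sum_j\KL(y_j\|\pi_j^{\otimes r}))$. Given the type, the edges of $H$ have empirical distribution $y$ with probability $\exp(-N\,\KL(y\|y_1\otimes y_2))$. By \eqref{eq:edge}, the product in \eqref{eq:moment} then equals $\exp\big(N\,\E_y\ln\frac{x^{\otimes r}}{\pi_1^{\otimes r}\otimes\pi_2^{\otimes r}}\big)$. These three factors multiply to $e^{n\Psi_r(y)+o(n)}$, and there are polynomially many $y$. Deleting $D$ moves the marginals of $y$ by $o(1)$ from the type, which is harmless because $\Psi_r$ is upper semicontinuous on a compact set.

Call $y$ \emph{positive} if, in each of the $r$ coordinates, the spin $-1$ is at least as likely under $y_1$ as under $y_2$.

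\begin{lemma}\label{lem:max}
For $r\in\{1,2\}$ and positive $y$, we have $\Psi_r(y)\leq0$, with equality only for $y=x^{\otimes r}$.
\end{lemma}

The case $r=2$ is essentially Condition~1 of \cite{GSV16}, which was established in general in \cite{GSV15}. We include a short derivation from the case $r=1$.

\begin{proof}
By \eqref{eq:tree}, $\Psi_1$ differs by a constant from the first moment exponent $\Phi_1$ of \cite{GSV16}. By \cite[Lemmas 1, 9 and 11--13]{GSV16}, its maximizers over all $y$ are exactly $x$ and $x^T$. We have $\Psi_1(x)=0$, and $x^T$ is not positive. This settles $r=1$.

For $r=2$, let $y$ be the law of two edge labels $(\sa,\sbb)$ and $(\sa',\sbb')$. Let $y'$ be the law of the first, and let $y''_{\sa\sbb}$ be the conditional law of the second. Apply the chain rule to the three relative entropies in $\Psi_2$. By convexity, the two conditional terms with a positive sign can only grow if we condition on both $\sa$ and $\sbb$. Hence
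\[\Psi_2(y)\leq\Psi_1(y')+\E\,\Psi_1(y''_{\sa\sbb})\leq0.\]
Equality forces $y'=x$ and $y''_{\sa\sbb}\in\{x,x^T\}$ almost surely. By symmetry it also forces $(\sa',\sbb')$ to have law $x$. So $y''_{\sa\sbb}=x$ almost surely.
\end{proof}

\subsection{Truncating the Loop Series}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Write $L_H=\sum_k\rho^ke_k$, where $e_k(\sigma)=\sum_{|F|=k}\prod_{uv\in F}\chi_u(\sigma_u)\chi_v(\sigma_v)$. Let $L^{\leq}$ and $L^>$ be the sums over $k\leq K$ and $k>K$. Put $\Phi=\one\{Y=+\}L_H-L^\leq$. The quantity to be bounded is $X=\E_\pi[\Phi\mid\sigma_R=\eta]$. Since $\pi(\sigma_R=\eta)\geq e^{-o(n)}$,
\begin{equation}\label{eq:second}
\E_H[X^2]\leq e^{o(n)}\,\E_{\sigma,\sigma'\sim\pi}\big|\E_H[\Phi(\sigma)\Phi(\sigma')]\big|.
\end{equation}
There are only $e^{o(n)}$ choices of $R,D,\eta$. By Markov's inequality and a union bound, it suffices to show that \eqref{eq:second} is $e^{-\Omega(n)}$.

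Let $\nu_j=\pi_j^{\otimes2}$. Call $(\sigma,\sigma')$ \emph{near} if its type is at distance less than $\delta$ from $(\nu_1,\nu_2)$ in the maximum norm, and \emph{far} otherwise. The small constant $\delta$ will not depend on $\eps$.

\medskip\noindent\emph{Near pairs.} For small $\delta$ both configurations have phase $+$, so $\Phi=L^>$ at both. Generate $H$ by ordering the $N$ half-edges on each side uniformly and independently, and pairing them in order. Label a half-edge at $v$ by $(\sigma_v,\sigma'_v)$. Let $f_j$ be the density, with respect to $\nu_j^{\otimes N}$, of the resulting sequence of labels $(\sa_l,\sa'_l)_{l\leq N}$ on side $j$. Its coefficients in the orthonormal product basis are
\[\hat f_j(I,J)=\E\Big[\prod_{l\in I}\chi_j(\sa_l)\prod_{l\in J}\chi_j(\sa'_l)\Big],\qquad I,J\subseteq\{1,\dots,N\}.\]
We have $\E_H[e_k(\sigma)e_{k'}(\sigma')]=\sum_{|I|=k,\,|J|=k'}\hat f_1(I,J)\hat f_2(I,J)$. Since $\rho<t<1$, the Cauchy--Schwarz inequality gives
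\begin{equation}\label{eq:tail}
\big|\E_H[L^>(\sigma)L^>(\sigma')]\big|\leq(\rho/t)^{2K}\sqrt{\mathcal E_1\mathcal E_2},\qquad
\mathcal E_j=\sum_{I,J}t^{|I\cup J|}\hat f_j(I,J)^2.
\end{equation}

Fix $j$ and drop it from the notation. Then $\mathcal E=\langle f,T^{\otimes N}f\rangle$, where the operator $T\phi=t\phi+(1-t)\E_\nu\phi$ has a non-negative kernel. Write the empirical distribution on this side as $\alpha=(1+h)\nu$, and let $\|h\|$ be the norm in $L^2(\nu)$. Take $\phi=1+h/(1+t)>0$. The density $f$ is supported on the rearrangements of one sequence, where it equals $e^{N\KL(\alpha\|\nu)+o(n)}$. Hence, pointwise,
\[f\leq\exp\big(N\,\KL(\alpha\|\nu)-N\,\E_\alpha\ln\phi+o(n)\big)\,\phi^{\otimes N}.\]
Using $\E_\nu h=0$ and Taylor expansion, we obtain
\begin{align*}
\frac{\ln\mathcal E}{N}&\leq2\,\KL(\alpha\|\nu)-2\,\E_\alpha\ln\phi+\ln\langle\phi,T\phi\rangle+o(1)\\
&=\Big(1-\frac2{1+t}+\frac1{(1+t)^2}+\frac t{(1+t)^2}\Big)\|h\|^2+O(\|h\|^3)+o(1)\\
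&=\frac t{1+t}\|h\|^2+O(\|h\|^3)+o(1).
\end{align*}
The probability of the empirical distribution $\alpha$ is at most $e^{-n\KL(\alpha\|\nu)}$. Its product with $\sqrt{\mathcal E}$ is therefore at most
\[\exp\Big(-\frac n2\Big(1-\frac{\Delta t}{1+t}\Big)\|h\|^2+O(n\|h\|^3)+o(n)\Big).\]
The inequality $dt<1$ is equivalent to $\Delta t/(1+t)<1$. So for small $\delta$ this expression is at most $e^{o(n)}$. Summing \eqref{eq:tail} over the types, the near pairs contribute at most $(\rho/t)^{2K}e^{o(n)}$. This is exponentially small for every fixed $\eps>0$.

\medskip\noindent\emph{Far pairs.} Put $L^*=\one\{Y=+\}L_H$. We claim that there is $c_1>0$, independent of $\eps$, such that
\begin{equation}\label{eq:far}
\E_H\E_{\sigma,\sigma'}\big[\one\{\text{far}\}\,(1+L^*(\sigma))(1+L^*(\sigma'))\big]\leq e^{-c_1n}
\end{equation}
for large $n$. Multiply out the product. The constant term is exponentially small by Hoeffding's inequality. The term $L^*(\sigma)L^*(\sigma')$ is exponentially small by \eqref{eq:moment} and Lemma~\ref{lem:max} with $r=2$.

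For the term $L^*(\sigma)$ we use the case $r=1$. The configurations $\sigma$ whose type is at distance at least $\delta/2$ from $(\pi_1,\pi_2)$ contribute $e^{-\Omega(n)}$. For each other $\sigma$, the pair is far with probability $e^{-\Omega(n)}$ over $\sigma'$, while $\E_H\E_\sigma L^*(\sigma)\leq e^{o(n)}$. The term $L^*(\sigma')$ is symmetric. This proves \eqref{eq:far}.

Finally, for small enough $\eps$ we have the deterministic bound
\[|L^\leq|\leq\sum_{k\leq K}\binom{\Delta n}{k}\bar\chi^{2k}\leq e^{c_1n/4}.\]
Thus $|\Phi|\leq e^{c_1n/4}(1+L^*)$, and the far pairs contribute at most $e^{-c_1n/2+o(n)}$ to \eqref{eq:second}.
\end{proof}

\section{The Bias of the Phases}\label{sec:bias}

A \emph{bicycle} is a connected subgraph with no leaves and excess one. It is a theta graph, a dumbbell or a figure-eight. Call it \emph{generic} if it has two vertices of degree three and no cycle shorter than $g=(\ln\ln n)^2$. Let $X_{k,j}$ be the number of generic bicycles with $k$ edges whose two vertices of degree three both lie in $V_j$. Such bicycles have even $k$.

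Let $k_n$ be the even integer with $\tau_nd^{k_n}\in[1,d^2)$, and let $k^*=\frac32\log_dn$. Thus $k_n=\log_dn-2\log_d\ln n+O(1)$ and $\rho^{k_n}=\Theta(\tau_n^\kappa)$. The following lemma is proved in Section~\ref{sec:bicycles}.

\begin{lemma}\label{lem:bicycles}
For $G\sim\G(n,\Delta)$ the following hold.
\begin{enumerate}
\item A.a.s.\ no subgraph without leaves has at most $k^*$ edges and excess at least two.
\item Uniformly for $k\leq k^*$, the expected number of bicycles with $k$ edges is $O(\tau_nd^k)$, and the expected number of non-generic ones is $o(\tau_nd^k)$.
\item Fix $J$, and let $n\to\infty$ along a sequence on which $\tau_nd^{k_n}\to\xi$. Then the variables $X_{k_n+2j,1}$ and $X_{k_n+2j,2}$, for $|j|\leq J$, converge jointly to independent Poisson variables with means $\xi d^{2j}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
On a $\Delta$-regular graph we have $m^--m^+=\frac\Delta2(n_--n_+)$. If $\lambda^2B_1^\Delta=B_2^\Delta$, this gives $w_G(-\sigma)=w_G(\sigma)$. Since $Y(-\sigma)=-Y(\sigma)$, the bias is zero.

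Next, suppose that $\Lambda=0$. Then $p^++p^-=1$, which by \eqref{eq:x} means $B_1Q^+Q^-=B_2$. Hence $Q^\mp+B_2=Q^\mp(1+B_1Q^\pm)$. Multiplying the two equations \eqref{eq:tree} now gives $(Q^+Q^-)^\Delta=\lambda^2$, so $\lambda^2B_1^\Delta=B_2^\Delta$. Thus $\Lambda\neq0$ in all other cases, and we assume this from now on.

Take $R=D=\emptyset$. By Lemma~\ref{lem:repar}, $\bias(G)=(\Xi_G^+-\Xi_G^-)/(\Xi_G^++\Xi_G^-)$. Every defect has excess at least one. So $\E\sum_\gamma\twt(\gamma)=O(1/n)$ by Lemma~\ref{lem:cost}, and Lemma~\ref{lem:defect} applies a.a.s.

Fix $J$, and call a defect \emph{principal} if it is a generic bicycle with $k$ edges, where $|k-k_n|\leq2J$. We first bound the other defects.
\begin{itemize}
\item By Lemma~\ref{lem:cost}, those with more than $k^*$ edges have expected total absolute weight $O(b^{k^*}k^*/n)$. This equals $n^{-\kappa-(\kappa-1-3\zeta)/2+o(1)}$, which is $o(\tau_n^\kappa)$.
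\item By Lemma~\ref{lem:bicycles}, a.a.s.\ all remaining defects are bicycles, and those with $|k-k_n|\leq2J$ are generic.
\item A bicycle with fewer than $k_n-2J$ edges exists with probability $O(d^{-2J})$.
\item The bicycles with $k_n+2J<k\leq k^*$ have expected total absolute weight $O\big(\tau_n\sum_{k>k_n+2J}(d\rho)^k\big)=O\big((d\rho)^{2J}\tau_n^\kappa\big)$.
\end{itemize}
There are $O_P(1)$ principal defects, each of weight $O(\tau_n^\kappa)$. It follows that all defects together have absolute weight $O_P(\tau_n^\kappa)$. Lemma~\ref{lem:defect} therefore gives
\begin{equation}\label{eq:firstorder}
\frac{\Xi^i_G}{\Cy(\emptyset)}=1+\sum_\gamma\frac{\Cy(V(\gamma))}{\Cy(\emptyset)}\,\wt^i(\gamma)+O_P(\tau_n^{2\kappa}).
\end{equation}

A cycle shorter than $g$ that meets a principal defect would form with it a subgraph excluded by item~1 of Lemma~\ref{lem:bicycles}. The cycles with between $g$ and $K$ edges have expected total weight $O(b^g)=o(1)$. By \eqref{eq:cycles}, the ratio $\Cy(V(\gamma))/\Cy(\emptyset)$ thus tends to $1$ in probability, uniformly over the principal defects.

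The third moment of $\chi^i_v$ is $\pm(1-2p_v)/\sqrt{p_v(1-p_v)}$, and its square is $1/(p_v(1-p_v))-4$. Consider a generic bicycle $\gamma$ with $k$ edges. The difference $\wt^+(\gamma)-\wt^-(\gamma)$ equals $2\Lambda\rho^k$ if both vertices of degree three lie in $V_1$. It equals $-2\Lambda\rho^k$ if both lie in $V_2$, and it is zero otherwise. Since $\rho^k=\tau_n^\kappa(\tau_nd^k)^{-\kappa}$, equation \eqref{eq:firstorder} yields
\[\frac{\bias(G)}{\Lambda\tau_n^\kappa}=\sum_{|j|\leq J}\big(\tau_nd^{k_n+2j}\big)^{-\kappa}\big(X_{k_n+2j,1}-X_{k_n+2j,2}\big)+\mathcal R_{n,J}.\]
By the bounds above, $\lim_{J\to\infty}\limsup_{n\to\infty}\Pr(|\mathcal R_{n,J}|>\delta)=0$ for every $\delta>0$. By item~3 of Lemma~\ref{lem:bicycles}, the left-hand side converges in distribution to $S(\xi)$ along every sequence on which $\tau_nd^{k_n}\to\xi$.

With $\xi_j=\xi d^{2j}$, the characteristic function of $S(\xi)$ at $u$ is
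\[\exp\Big(-2\sum_j\xi_j\big(1-\cos(u\xi_j^{-\kappa})\big)\Big).\]
It is continuous in $\xi$. The single term with $|u|\xi_j^{-\kappa}\in(d^{-2\kappa},1]$ bounds it by $\exp(-\Omega(|u|^{1/\kappa}))$, uniformly in $\xi$. So the laws of $S(\xi)$, for $\xi\in[1,d^2]$, form a compact family with uniformly bounded densities. Moreover, $S(\tau_n)$ has the same law as $S(\tau_nd^{k_n})$. Both remaining assertions follow by passing to convergent subsequences.
\end{proof}

\section{The Number of Terminals}\label{sec:terminals}

Observe that $a<a^*$ if and only if $a-\kappa(1-a)<0$.

\subsection{Constructing the Gadget}

\begin{proof}[Proof of item 1 of Theorem~\ref{thm:terminals}]
Choose $\zeta$ so small that $a-(\kappa-\zeta)(1-a)<0$. Let $m=\lceil n^a\rceil$ and $\theta=2m/n$. Let $r$ be the largest integer with $d^{2r}\leq1/(\theta\ln n)$.

Independently of $G$, put each vertex of $V_1$ in a set $U$ with probability $\theta$. A ball of radius $2r$ has at most $3d^{2r}$ vertices. So the expected number of vertices of $U$ within distance $2r$ of another vertex of $U$ is $o(m)$. Hence a.a.s.\ there is $U'\subseteq U$ of size $m$ whose vertices are at mutual distance greater than $2r$. Let $D$ consist of one edge at each vertex of $U'$. This is a matching, and we let $R$ be its set of endpoints.

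Given a defect $\gamma$, form $\hat\gamma$ by adding every edge of $D$ whose endpoint in $V_2$ lies in $\gamma$, and mark the vertices of $U'$ in $\hat\gamma$. All leaves of $\hat\gamma$ are marked, so it is a connected marked subgraph of $G$. It has at most $2K$ edges, and it determines $\gamma=\hat\gamma\setminus D$.

Let $\hat\gamma$ have $k$ edges, excess $s$ and $\ell$ marks. Then $\gamma$ has at least $k-\ell$ edges and at most $2\ell$ vertices in $R$. By \eqref{eq:branch},
\[\twt(\gamma)\leq t^{k-\ell}\,\bar\chi^{\Delta(2s+3\ell)}\leq t^kA^{s+\ell}.\]
If $\ell=0$ then $s\geq1$, and if $\ell=1$ then $s\geq0$. If $\ell\geq2$, then the balls of radius $r$ in $\hat\gamma$ around the marks are disjoint and have at least $r$ edges each, so $k\geq\ell r$.

A given set of $\ell$ marks lies in $U$ with probability at most $\theta^\ell$. By Lemma~\ref{lem:cost}, $\sum_\gamma\twt(\gamma)$ is therefore bounded by a random variable whose expectation is at most
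\[\sum_kCb^k\frac kn+\theta\sum_kC^2b^k+\sum_{\ell\geq2}\theta^\ell\sum_{k\geq\ell r}C^{\ell+1}b^kn=O\big(\theta+n\theta^2b^{2r}\big).\]
Here $n\theta^2b^{2r}=n^{a-(\kappa-\zeta)(1-a)+o(1)}$. So a.a.s.\ $\sum_\gamma\twt(\gamma)\leq n^{-2c}$ for some $c>0$.

By Lemmas~\ref{lem:repar} and~\ref{lem:defect}, the configurations of $G-D$ with $Y=i$ and $\sigma_R=\eta$ have total weight
\[\Nm_m\,\Cy(R)\,P^i_R(\eta)\,\big(1+O(n^{-2c})\big),\]
uniformly in $i$ and $\eta$. The factor $\Nm_m\Cy(R)$ depends on neither $i$ nor $\eta$, and both bounds follow.
\end{proof}

\subsection{No Larger Gadget Exists}

Fix $a^*<a<1$. The matching may now be chosen after seeing $G$, so we have no control over the loop series of $G-D$. We use the series only for pairs of vertices of $G$, and combine the pairs with the FKG inequality.

Let $r$ be the least integer with $d^{2r}\geq n^{1-a}\ln^2n$, so that $\rho^{2r}=n^{-\kappa(1-a)-o(1)}$. The next lemma is proved in Section~\ref{sec:packing}.

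\begin{lemma}\label{lem:packing}
A.a.s.\ every $U\subseteq V_1$ with $|U|\geq n^a$ contains $\lfloor n^a/4\rfloor$ disjoint pairs of vertices, each pair at distance at most $2r$ in $G$.
\end{lemma}

\begin{lemma}\label{lem:pairs}
There is $c_2>0$ such that a.a.s.\ every $U\subseteq V_1$ with $|U|\geq n^a$ contains at least $n^a/5$ disjoint pairs $\{u,v\}$ with
\[\mu_G(\sigma_u=\sigma_v=-1\mid Y=+)\geq(p^+)^2\Big(1+\frac{c_2\,\rho^{2r}}{\ln n}\Big).\]
\end{lemma}

\begin{proof}
Consider connected marked subgraphs with at most $K$ edges. Let $\beta_0$ be the total cost of those with no marks and excess at least one. Let $\beta_{uv}$ be the total cost of those with excess at least zero whose marks form a nonempty subset of $\{u,v\}$. By Lemma~\ref{lem:cost} and \eqref{eq:cycles}, the following hold a.a.s.: $\beta_0\leq(\ln n)/n$, $\Cy(\emptyset)\leq\ln n$, and the subgraphs with one or two marks and excess at least zero have total cost at most $\ln n$.

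The last bound implies that $\sum\beta_{uv}\leq\ln n$ for every collection of disjoint pairs. Take the pairs from Lemma~\ref{lem:packing} and discard those with $\beta_{uv}>\rho^{2r}/\ln^2n$. We lose at most $\rho^{-2r}\ln^3n=o(n^a)$ pairs.

Let $R=\{u,v\}$ be a remaining pair, let $D=\emptyset$, and let $\eta\equiv-1$. A defect of excess $-1$ is a path from $u$ to $v$. If it has $k$ edges, then its weight in the phase $+$ is $\rho^k(1-p^+)/p^+>0$. There are at most $\Delta d^{k-1}$ such paths and $dt<1$, so the sum of $\twt$ over the paths is $O(1)$. The sum of $\twt$ over the other defects is at most $\beta_0+\beta_{uv}$.

Apply Lemma~\ref{lem:defect}. A family $\Gamma$ contains at most one path, and the families consisting of a single path contribute positively. Keeping only a shortest path among these, and using \eqref{eq:cycles}, we get
\begin{align*}
\Xi^+_G(\eta)&\geq\Cy(\emptyset)\big(1-O(\beta_0+\beta_{uv})\big)+\frac{1-p^+}{p^+}\,\rho^{2r}-e^{-\Omega(n)},\\
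\Xi^+_G&\leq\Cy(\emptyset)\big(1+O(\beta_0)\big)+e^{-\Omega(n)}.
\end{align*}
By Lemma~\ref{lem:repar}, the conditional probability in the statement is $(p^+)^2\,\Xi^+_G(\eta)/\Xi^+_G$. Since $\kappa(1-a)<a<1$, we have $\beta_0+\beta_{uv}=o(\rho^{2r}/\ln n)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of item 2 of Theorem~\ref{thm:terminals}]
Order the spins so that $-1$ is the larger spin on $V_1$ and the smaller spin on $V_2$. Since $B_1B_2<1$, we have $w_G(\sigma\vee\sigma')w_G(\sigma\wedge\sigma')\geq w_G(\sigma)w_G(\sigma')$. By the inequalities of \cite{FKG,Holley}, increasing events are positively correlated after fixing the spins on any set, and their probabilities are increasing in the fixed spins. Conditioning on the phase need not preserve these properties. We therefore select the phase by fixing a few spins.

By Lemmas~\ref{lem:repar}, \ref{lem:cost} and~\ref{lem:defect}, a.a.s.\ the partition function is at least $\Nm_0$ and $\mu_G(Y=+)\geq1/3$. Apply \eqref{eq:moment} and Lemma~\ref{lem:max} to a single configuration, in each phase. They show that a.a.s., outside a set of $\mu_G$-measure $e^{-\Omega(n)}$, the fraction of spins $-1$ in $V_1$ is within $(p^+-p^-)/4$ of $p^{Y(\sigma)}$. By Hoeffding's inequality, a random sample of $O(\ln n)$ vertices of $V_1$ then predicts the phase with error at most $n^{-2}$. Hence there are a set $U_0\subseteq V_1$ of size $O(\ln n)$ and an event $\mathcal B$, determined by $\sigma_{U_0}$, with $\mu_G(\mathcal B\,\triangle\,\{Y=+\})\leq n^{-2}$.

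Let $\tilde\mu=\mu_G(\cdot\mid\sigma_{U_0}\equiv-1)$. For every increasing event $\mathcal I$,
\begin{equation}\label{eq:dominate}
\tilde\mu(\mathcal I)\geq\mu_G(\mathcal I\mid\mathcal B)\geq\mu_G(\mathcal I\mid Y=+)-O(n^{-2}).
\end{equation}
Giving a vertex the spin $-1$ and its neighbors the spin $+1$ decreases a weight by at most a constant factor, as $B_2>0$. So $\mu_G(\sigma_v=-1)=\Omega(1)$ for all $v$, and positive correlation gives $\mu_G(\sigma_{U_0}\equiv-1)\geq n^{-O(1)}$.

Now let $D$ be any matching with at least $n^a$ edges, and let $R$ be its set of endpoints. Apply Lemma~\ref{lem:pairs} to $U=R\cap V_1$, and let $W$ be the union of the pairs. Positive correlation under $\tilde\mu$ and \eqref{eq:dominate} give
\begin{equation}\label{eq:lower}
\mu_G(\sigma_W\equiv-1)\geq n^{-O(1)}\prod_{\{u,v\}}\tilde\mu(\sigma_u=\sigma_v=-1)\geq(p^+)^{|W|}\exp\big(n^{a-\kappa(1-a)-o(1)}\big).
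\end{equation}

For an upper bound, put the edges of $D$ back. As a function of $\eta$,
\[\mu_G(\sigma_R=\eta\mid Y=i)\ \propto\ \mu_{G-D}(\sigma_R=\eta\mid Y=i)\prod_{uv\in D}M(\eta_u,\eta_v).\]
By \eqref{eq:x}, normalizing $P^i_R(\eta)\prod_{uv\in D}M(\eta_u,\eta_v)$ gives a product of copies of $x$ if $i=+$, and of $x^T$ if $i=-$. Therefore $\mu_G(\sigma_W\equiv-1\mid Y=i)\leq e^{2\err(G,D)}(p^i)^{|W|}$ for both $i$. Since $p^-<p^+$, comparison with \eqref{eq:lower} yields $\err(G,D)\geq n^{a-\kappa(1-a)-o(1)}$.
\end{proof}

\section{Remaining Proofs}\label{sec:remaining}

\subsection{Proof of Lemma~\ref{lem:cost}}

We need the following count, in which the subgraphs need not be connected.

\begin{lemma}\label{lem:count}
There is $C_0=C_0(\Delta)$ such that, for $1\leq k\leq n$, $s\geq-1$, $\ell\geq0$ and $0<\delta\leq1$, the expected number of marked subgraphs with $k$ edges, excess $s$ and $\ell$ marks is at most
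\[C_0\sqrt k\;d^k\,e^{C_0(\delta+k/n)k}\Big(\frac k{\delta^2n}\Big)^s\delta^{-2\ell}.\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Choose $\delta$ with $dt\,e^{2C_0\delta}<b$. Let $\eps$ satisfy $2\eps\leq\delta$ and $2A\eps/\delta^2\leq1/2$. Multiply the bound of Lemma~\ref{lem:count} by $t^kA^{s+\ell}$ and sum the geometric series over the excess.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Choose $k$ half-edges on each side, and choose the marks. This determines the degrees, and hence $s$ and $\ell$. The two sets of half-edges are paired with each other with probability
\[\binom{\Delta n}{k}^{-1}\leq\frac{k!}{(\Delta n-k)^k}\leq e\sqrt k\Big(\frac k{e\Delta n}\Big)^ke^{k^2/n}.\]
To count the choices, let $y=\sqrt{k/(\Delta dn)}$ and $z=\delta/y$. Give a vertex with $j\geq1$ chosen half-edges the factor $y^jz^{j-2}$, and a further factor $\delta^2$ if it is marked. A choice with parameters $k,s,\ell$ then has the product $y^{2k}z^{2s}\delta^{2\ell}$. Since leaves must be marked, the options at one vertex sum to
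\[1+y^2\sum_{j\geq2}\binom\Delta j\delta^{j-2}+y^2\sum_{j\geq1}\binom\Delta j\delta^j\leq\exp\Big(y^2\Big(\frac{\Delta d}2+2^{\Delta+1}\delta\Big)\Big).\]
There are $2n$ vertices. So the number of choices is at most
\[e^{k+O(\delta k)}\,y^{-2k}z^{-2s}\delta^{-2\ell}=e^{k+O(\delta k)}\Big(\frac{\Delta dn}k\Big)^k\Big(\frac k{\Delta d\,\delta^2n}\Big)^s\delta^{-2\ell}.\]
Multiplying the two bounds proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bicycles}}\label{sec:bicycles}

\begin{proof}[Proof of Lemma~\ref{lem:bicycles}]
Take $\delta=1/k$ and $\ell=0$ in Lemma~\ref{lem:count}. For $k\leq\sqrt n$, the expected number of subgraphs with no leaves, $k$ edges and excess $s$ is
\begin{equation}\label{eq:sharp}
O\big(k^{3s+1}d^kn^{-s}\big),
\end{equation}
uniformly in $s$. The sum over $k\leq k^*$ and $s\geq2$ is $n^{-1/2+o(1)}$. This proves item~1.

Let $F$ be a bipartite multigraph with $k$ edges and with $v_1,v_2$ vertices on its two sides. Write $(n)_j$ for the falling factorial. The expected number of copies of $F$ in $G$ is
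\begin{equation}\label{eq:copies}
\frac{(n)_{v_1}(n)_{v_2}\prod_v(\Delta)_{\deg v}}{(\Delta n)_k\,|\mathrm{Aut}\,F|},
\end{equation}
where automorphisms preserve the sides and act on both vertices and edges. For a bicycle with $k\leq k^*$ this is $O(d^k/n)$. There are $O(k^2)$ shapes of bicycles with $k$ edges, of which $O(gk)$ are not generic. This proves item~2.

For a generic bicycle, \eqref{eq:copies} equals $(1+o(1))\,d^{k-1}(d-1)^2/(\Delta n|\mathrm{Aut}\,F|)$. If both vertices of degree three lie in $V_j$, then the three paths that start and end at such vertices have even lengths. These lengths can be chosen in $\binom{k/2-1}2$ ways. The unsubdivided theta graph and dumbbell have $12$ and $8$ automorphisms acting on half-edges. So for even $k=k_n+O(1)$,
\[\E X_{k,j}\sim\Big(\frac1{12}+\frac18\Big)\frac{k^2}8\cdot\frac{d^{k-1}(d-1)^2}{\Delta n}\sim\tau_nd^k.\]

We prove item~3 by the method of factorial moments, see \cite[Chapter 6]{JLR}. Fix $h$, and consider $h$-tuples of distinct bicycles, each counted by a prescribed variable $X_{k,j}$. By \eqref{eq:copies}, the expected number of vertex-disjoint tuples is asymptotic to the product of the means. It remains to show that the other tuples contribute $o(1)$.

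For a graph $F$ with $k$ edges and excess $s$, put $\phi(F)=d^kn^{-s}$. Then $\phi(F\cup F')=\phi(F)\phi(F')/\phi(F\cap F')$. For large $n$, each bicycle $\gamma$ of a tuple has at most $\log_dn$ edges, so $\phi(\gamma)\leq1$. Every component of a proper subgraph of $\gamma$ is either a tree or has exactly one cycle, of length at least $g$. So every nonempty proper subgraph $I$ of $\gamma$ has $\phi(I)\geq\min\{n,d^g\}=d^g$.

Build the union $F$ of the tuple one bicycle at a time, starting with two that intersect. No step increases $\phi$, and the second step multiplies it by at most $d^{-g}$. Hence, if $F$ has excess $s$, then $\phi(F)\leq\min\{d^{-g},n^{h-s}\}$.

The graph $F$ has no leaves and no component that is a cycle. So it splits into at most $3s$ paths whose inner vertices have degree two, and every bicycle in $F$ is a union of such paths. Thus $F$ arises from at most $2^{3sh}$ tuples. By \eqref{eq:sharp}, the expected number of tuples that are not vertex-disjoint is at most
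\[\sum_{s\geq1}(\ln n)^{O(s)}\min\{d^{-g},n^{h-s}\}.\]
The terms with $s\leq2h$ tend to zero because $g=(\ln\ln n)^2$. For $s>2h$ we have $n^{h-s}\leq n^{-s/2}$, so the remaining terms also sum to $o(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:packing}}\label{sec:packing}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Let $m=\lfloor n^a/4\rfloor$. Call a vertex \emph{good} if its ball of radius $r$ is a tree. Exposing the ball one edge at a time shows that a given vertex is bad with probability $O(d^{2r}/n)$. Since $a>1/2$, we have $d^{2r}=o(m)$. So a.a.s.\ at most $m$ vertices are bad.

Fix $m$ vertices of $V_1$. We bound the probability that their balls of radius $r$ are disjoint trees. Suppose that this holds up to radius $r-1$. Then there are $N=m\Delta d^{r-1}$ unpaired half-edges at depth $r-1$, all on one side, and each must be paired to a new vertex. When the $j$-th is paired, at least $d(j-1)$ of the available half-edges belong to vertices already reached. So the probability is at most
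\[\exp\Big(-\sum_{j=1}^N\frac{d(j-1)}{\Delta n}\Big)=\exp\big(-\Omega(m^2d^{2r}/n)\big)=\exp\big(-\Omega(m\ln^2n)\big).\]
There are at most $n^m$ choices of the vertices. Hence a.a.s.\ every set of $m$ good vertices of $V_1$ contains two at distance at most $2r$.

A set $U\subseteq V_1$ with $|U|\geq4m$ has at least $3m$ good vertices. We can therefore remove such a pair from it $m$ times.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHLLR} F.~Bencs, B.~Huang, D.~Z. Lee, K.~Liu, and G.~Regts. On zeros and algorithms for disordered systems II: The antiferromagnetic Ising model up to Kesten--Stigum. arXiv:2610.40598, 2026.

\bibitem{CGG} J.-Y. Cai, A.~Galanis, L.~A. Goldberg, H.~Guo, M.~Jerrum, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. \#BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. \emph{J. Comput. System Sci.}, 82:690--711, 2016.

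\bibitem{CWZ} Z.~Chen, C.~Wang, and X.~Zhang. Zero-freeness for random regular graphs up to the replica symmetry breaking threshold. arXiv:2610.40510, 2026.

\bibitem{CC} M.~Chertkov and V.~Y. Chernyak. Loop series for discrete statistical models on graphs. \emph{J. Stat. Mech.}, P06009, 2006.

\bibitem{DFJ} M.~Dyer, A.~Frieze, and M.~Jerrum. On counting independent sets in sparse graphs. \emph{SIAM J. Comput.}, 31:1527--1541, 2002.

\bibitem{FKG} C.~M. Fortuin, P.~W. Kasteleyn, and J.~Ginibre. Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.}, 22:89--103, 1971.

\bibitem{GS26} A.~Galanis and D.~\v{S}tefankovi\v{c}. Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416, 2026.

\bibitem{GSV15} A.~Galanis, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. \emph{J. ACM}, 62(6), 2015.

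\bibitem{GSV16} A.~Galanis, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. \emph{Combin. Probab. Comput.}, 25:500--559, 2016. Lemma numbers refer to the arXiv version.

\bibitem{GSV26} A.~Galanis, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. Critical window for approximate counting in dense Ising models. arXiv:2603.21406, 2026.

\bibitem{Holley} R.~Holley. Remarks on the FKG inequalities. \emph{Comm. Math. Phys.}, 36:227--231, 1974.

\bibitem{JLR} S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.

\bibitem{JLY} Z.~Ju, J.~Liu, and Y.~Yin. Fine-grained complexity across the computational phase transition. arXiv:2611.02702, 2026.

\bibitem{MV} N.~Macris and M.~Vuffray. The Bethe free energy allows to compute the conditional entropy of graphical code instances: A proof from the polymer expansion. \emph{IEEE Trans. Inform. Theory}, 62, 2016.

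\bibitem{MWW} E.~Mossel, D.~Weitz, and N.~Wormald. On the hardness of sampling independent sets beyond the tree threshold. \emph{Probab. Theory Related Fields}, 143:401--439, 2009.

\bibitem{Sly10} A.~Sly. Computational transition at the uniqueness threshold. In \emph{Proc. 51st FOCS}, 287--296, 2010.

\bibitem{SlySun} A.~Sly and N.~Sun. Counting in two-spin models on $d$-regular graphs. \emph{Ann. Probab.}, 42:2383--2416, 2014.

\bibitem{SWW} E.~B. Sudderth, M.~J. Wainwright, and A.~S. Willsky. Loop series and Bethe variational bounds in attractive graphical models. In \emph{Advances in Neural Information Processing Systems 20}, 2007.

\bibitem{WF} Y.~Watanabe and K.~Fukumizu. Loop series expansion with propagation diagrams. arXiv:0808.1155, 2008.

\end{thebibliography}

\end{document}
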